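# The Worst-Case Memory Cost of Causal Damping in Memory Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Huang and Kurkoski showed that optimal damping over all preceding messages gives any memory approximate message passing (MAMP) algorithm L-banded covariance matrices. The squared distance between two messages then equals the decrease in mean square error (MSE) between them, so the messages converge. This paper determines how many vectors must be stored to keep this guarantee for every MAMP. We consider deterministic causal damping with scalar weights in the large-system limit. The limiting spectrum has infinite support, and the signal is non-Gaussian if the denoiser output is damped.

We show that no such rule with bounded memory makes the messages of every MAMP converge without raising the limiting MSE, whereas any memory that grows without bound suffices. For rules that never raise the MSE of a message, exact L-bandedness over $T$ iterations takes $T-1$ vectors. If the squared distance may be $C$ times the MSE decrease, for a fixed $C\ge1$, then $\Theta(T^{1/\lfloor C\rfloor})$ vectors are necessary and sufficient. If $C>1$ and an additive tolerance $\epsilon$ is also allowed, the answer is $\Theta(\log(1/\epsilon))$ for an unlimited number of iterations.

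## I. Introduction

We consider the iterative recovery of a signal $\mathbf x\in\mathbb C^N$ from $\mathbf y=\mathbf A\mathbf x+\mathbf n$. Here $\mathbf A$ is a known $M\times N$ matrix, $\mathbf n$ is Gaussian noise, and $M$ and $N$ grow proportionally. The question is how much storage damping needs in order to guarantee that the iteration converges.

### A. Background

Approximate message passing (AMP) [2] is a low-cost recovery algorithm whose errors follow a deterministic state evolution when $\mathbf A$ has independent and identically distributed (IID) Gaussian entries [3]. Orthogonal/vector AMP (OAMP/VAMP) [4]–[6] extends this description to right-unitarily-invariant matrices. Convolutional AMP [7] and memory AMP (MAMP) [8] avoid the matrix inverse of OAMP/VAMP by reusing earlier messages.

An algorithm with a valid state evolution can still fail to converge. The optimal damping of [8] addresses this by replacing each new message with the affine combination of available messages that has the least MSE. Takeuchi [9] interpreted this combination as a sufficient statistic and proved that Bayes-optimal OAMP/VAMP converges without damping. Liu, Huang and Kurkoski [1] then treated an arbitrary MAMP. Their sufficient statistic MAMP (SS-MAMP) damps over the entire past, and its error covariances are *L-banded*: $v_{s,t}=v_t$ for $s\le t$, where $v_t=v_{t,t}$.

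### B. Motivation and Related Works

Let $d_{s,t}$ be the normalized squared distance between messages $s$ and $t$. L-bandedness gives

$$d_{s,t}=v_s-v_t,\qquad s\le t.\tag{1}$$

Hence the MSE decreases and converges, which is the conclusion drawn in [1]. That conclusion alone needs only one stored vector (Lemma 1). The full memory also yields the rest of (1): once the MSE has settled, so have the messages, and all entries $v_{s,t}$ converge as $s,t\to\infty$.

Implementations typically combine the new message with only the last one or two damped messages [8], [11]. The algebra of exactly L-banded matrices is developed in [10]. To our knowledge, no lower bound on the damping memory was known, nor any rule with less than full memory that guarantees convergence of the messages for every MAMP.

Optimal damping is an analogue of minimal residual smoothing [12]. The Faber–Manteuffel theorem [13] limits the matrices for which short recurrences achieve exact orthogonality in Krylov methods. Lower bounds for limited-memory subspace optimization appear in [14], where the hard instance also keeps new vectors orthogonal to stored ones.

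We borrow three ideas:

- The schedule in Theorem 2 uses the binomial recursion of Bentley and Saxe [15] and of Griewank's checkpointing [16].
- The schedules in Theorem 3 adapt exponential histograms [17].
- Many small projections can turn a vector at almost no cost in norm. This fact underlies the divergent products of projections in [18].

The main difficulty in our lower bounds is that a rule may store arbitrary, adaptively chosen combinations of past messages.

### C. Contributions

We study deterministic causal damping rules that store $m$ vectors and combine them with scalar weights. A rule is *lossless* if no damped message has a larger MSE than the message it replaces. We relax (1) to

$$d_{s,t}\le C(v_s-v_t)+\epsilon v_1,\qquad s\le t,\tag{2}$$

and require (2) for every MAMP, in keeping with the generality of [1]. Under Assumptions 1–3 below, we prove the following.

- **Convergence needs unbounded memory.** Every rule with finite memory fails on some MAMP: its messages do not converge, or its limiting MSE exceeds that of the undamped algorithm. Memory that tends to infinity, however slowly, is enough (Theorem 1).
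- **SS-MAMP has optimal storage for exact L-bandedness.** A lossless rule needs $T-1$ vectors over $T$ iterations (Corollary 1).
- **The cost drops at each integer $C$.** For lossless rules, $\epsilon=0$ and fixed $C\ge1$, the least memory is $\Theta(T^{1/\lfloor C\rfloor})$. If the stored vectors are past messages, the best $C$ is exactly the least integer with $\binom{m+C}{m}\ge T$ (Theorem 2).
- **A tolerance makes the cost logarithmic.** For lossless rules, unlimited iterations and fixed $C>1$, the least memory is $\Theta(\log(1/\epsilon))$. For fixed $m$, the best tolerance is $\Theta(C^{-2(m-1)})$ as $C\to\infty$ (Theorem 3).

These are worst-case results. The hard instances have time-varying processors chosen for the given rule. They say nothing against short damping in a particular algorithm such as Bayes-optimal MAMP.

### D. Notation

Inner products are conjugate-linear in the first argument. The orthogonal projector onto a subspace $D$ is $P_D$. We write $E$ for the space of finitely supported complex sequences, with orthonormal basis $e_0,e_1,\dots$. During a construction, a basis vector is *fresh* if it is orthogonal to every vector introduced so far. Affine combinations have complex weights that sum to one.

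## II. Preliminaries

This section fixes the model and recalls MAMP.

### A. Problem Formulation

Let $\mathbf x$, $\mathbf A$ and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ be independent, with $\sigma^2>0$ and $M/N$ fixed.

**Assumption 1.** The entries of $\mathbf x$ are IID with law $P_x$. This law has mean zero, variance one and a finite moment of some order above two.

**Assumption 2.** The matrix $\mathbf A$ is right-unitarily invariant and has bounded spectral norm. The eigenvalue distribution of $\mathbf A^{\rm H}\mathbf A$ converges almost surely to a deterministic law $\mu$ with mean one and infinite support.

Infinite support is not required in [1]. It holds, for example, for IID Gaussian matrices, and we use it only in the lower bounds.

### B. Memory AMP

**Definition 1 (Memory AMP [1], [8]).** Starting from $\mathbf x_1=\mathbf 0$, an MAMP alternates a memory linear estimator (MLE) and a memory nonlinear estimator (MNLE):

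$$\mathbf r_t=\mathcal Q_t\mathbf y+\sum_{i\le t}\mathcal P_{t,i}\mathbf x_i,\qquad \mathbf x_{t+1}=\phi_t(\mathbf r_1,\dots,\mathbf r_t).$$

Here $\mathcal Q_t\mathbf A$ and $\mathcal P_{t,i}$ are polynomials in $\mathbf A^{\rm H}\mathbf A$, and $\phi_t$ is separable and Lipschitz. The errors are asymptotically orthogonal: for all $s$ and $t$, almost surely,

$$\tfrac1N(\mathbf r_s-\mathbf x)^{\rm H}(\mathbf x_t-\mathbf x)\to0.\tag{3}$$

The normalized inner products of the errors have deterministic limits, given by state evolution [7], [8]. All our statements concern these limits, so $N\to\infty$ is taken before $t\to\infty$.

Damping can be applied to the output of either processor. We fix one of them and call its outputs *raw messages*. For the MNLE, the first raw message is $\mathbf x_1$. As in [1], the processors are orthogonalized for the damped inputs they receive.

**Assumption 3.** If the damped processor is the MNLE, then $P_x\ne\mathcal{CN}(0,1)$.

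We represent errors as vectors in a Hilbert space whose inner product is the limiting covariance. Let $\tilde f_t$ and $f_t$ be the errors of the $t$-th raw and damped messages, and put

$$v_{s,t}=\langle f_s,f_t\rangle,\quad v_t=\|f_t\|^2,\quad \tilde v_t=\|\tilde f_t\|^2,\quad d_{s,t}=\|f_s-f_t\|^2.$$

The damped messages *converge* if $(f_t)$ is a Cauchy sequence. Equivalently, $\lim_{s,t\to\infty}v_{s,t}$ exists.

## III. Damping Rules and Hard Instances

We first define the class of rules. We then show how to build an MAMP on which a given rule cannot act.

### A. Damping Rules

**Definition 2 (Damping Rule).** A damping rule maintains a list $\mathcal M_t$ of length-$N$ vectors, with $\mathcal M_0$ empty. Each member of $\mathcal M_t$ is an affine combination of the members of $\mathcal M_{t-1}$ and the $t$-th raw message. One member of $\mathcal M_t$ is the $t$-th damped message.

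The weights are deterministic and causal. They may depend on $t$, on the model parameters, on the processors applied so far, and on the limiting covariances of all vectors formed so far, including discarded ones.

The rule has *memory $m$* if $|\mathcal M_t|\le m$ for all $t$. It is *lossless* if $v_t\le\tilde v_t$ for all $t$ on every MAMP. It is a *selection rule* if $\mathcal M_t$ consists of the damped messages with indices in a set $S_t$, where $t\in S_t\subseteq S_{t-1}\cup\{t\}$.

Scalars are stored free of charge, and the storage of the processors is not counted. Damping length $L$ in [8], [11] corresponds to $m=L-1$.

**Definition 3 (Approximately Banded Rule).** A rule is *$(C,\epsilon)$-banded over $T$ iterations* if (2) holds on every MAMP for all $s\le t\le T$. We allow $T=\infty$.

All our upper bounds come from the following lemma, with different choices of $S_t$.

**Lemma 1 (Optimal Damping on a Selection).** Given causally chosen sets $S_t$, let $f_t$ be the point of least norm in the affine hull of $\tilde f_t$ and $\{f_s:s\in S_{t-1}\}$. This rule is lossless, $v_t$ is nonincreasing, and

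$$v_{s,t}=v_t,\qquad d_{s,t}=v_s-v_t\qquad\text{for all } s\in S_{t-1}\cup\{t\}.\tag{4}$$

*Proof.* The hull contains $\tilde f_t$ and, for $t\ge2$, also $f_{t-1}$. This gives the first two claims. The point of least norm is orthogonal to every difference of points in the hull. Hence $f_t\perp f_s-f_t$, which gives (4). ∎

The lemma holds however the raw messages are produced. In particular, they may depend on earlier damped messages.

### B. Hard Instances

The next lemma realizes any sequence in $E$ that starts at $e_0$ as an MAMP.

**Lemma 2 (Realization).** Under Assumptions 1–3, there are constants $\beta\ge0$ and $\kappa>0$, and an affine map from $E$ to messages, with the following properties.

(a) The messages assigned to $a$ and $a'$ have error covariance $\beta+\kappa^2\langle a,a'\rangle$.

(b) For every sequence $a_1=e_0,a_2,\dots$ in $E$, there is an MAMP whose $t$-th raw message is the one assigned to $a_t$, whatever damping is applied. The processors used up to that message depend only on $a_1,\dots,a_t$.

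The constant $\eta=\kappa^2/(\beta+\kappa^2)$ depends only on $(P_x,\mu,\sigma^2)$. For the MLE, $\eta=1/2$.

*Proof.* See Appendix A. ∎

On these instances we identify messages, including stored ones, with points of $E$. Let $\hat a_t$ be the damped message, and let

$$D_t=\operatorname{span}\{b-a_t:b\in\mathcal M_t\}$$

be the space of directions that the rule remembers. The rule is deterministic and causal, so we may choose $a_{t+1}$ after seeing $D_t$. The outcome is still a single fixed MAMP. A finite sequence is extended by repeating its last term.

**Lemma 3 (Forcing).** Consider a rule with memory $m$. Suppose that the sequence is chosen so that, at each step,

$$a_{t+1}\perp D_t+\mathbb C(a_t-a_{t+1}).\tag{5}$$

Then $D_{t+1}\subseteq D_t+\mathbb C(a_t-a_{t+1})$, $a_t\perp D_t$, $\dim D_t\le m$, and

$$\|\hat a_t\|^2=\|a_t\|^2+\|\hat a_t-a_t\|^2.\tag{6}$$

If the rule is lossless, then $\hat a_t=a_t$ and $\dim D_t\le m-1$. In that case (2) reads

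$$\|a_s-a_t\|^2\le C\big(\|a_s\|^2-\|a_t\|^2\big)+\epsilon/\eta.\tag{7}$$

*Proof.* For $b'\in\mathcal M_{t+1}$, the vector $b'-a_{t+1}$ is a linear combination of the vectors $(b-a_t)+(a_t-a_{t+1})$ with $b\in\mathcal M_t$. This gives the inclusion. Together with (5) and $D_1=\{0\}$, it gives $a_t\perp D_t$. The dimension bound follows from $|\mathcal M_t|\le m$, and (6) follows from $\hat a_t-a_t\in D_t$.

For a lossless rule, (6) forces $a_t=\hat a_t\in\mathcal M_t$, so one of the vectors spanning $D_t$ is zero. Finally, (7) follows from Lemma 2(a) and $v_1=\beta+\kappa^2$. ∎

We satisfy (5) by repeated use of one elementary move.

**Lemma 4 (Step Toward a Target).** Let $F\subset E$ be a finite-dimensional subspace, let $z\in E$ be orthogonal to $F$, and let $0<h<\|z\|$. Put $\Pi=I-P_{F+\mathbb Cz}$, and let $u\in E$ be a unit vector with $\Pi u\ne0$. Define

$$z'=\operatorname{step}(z;F,u,h)=\Big(1-\frac{h^2}{\|z\|^2}\Big)z+h\sqrt{1-\frac{h^2}{\|z\|^2}}\;\frac{\Pi u}{\|\Pi u\|}.\tag{8}$$

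Then $z'$, $z-z'$ and $F$ are mutually orthogonal, $\|z-z'\|=h$, and $\|z'\|^2=\|z\|^2-h^2$.

*Proof.* The vectors $z$ and $\Pi u$ are orthogonal to each other and to $F$. Expanding (8) gives $\|z'\|^2=\langle z,z'\rangle=\|z\|^2-h^2$. ∎

The usual sliding window is defeated without any adaptivity.

**Example 1 (Sliding Window).** Apply Lemma 1 with $S_t$ equal to the last $m$ indices. Let

$$p_i=(\cos\varphi)^i\big(\cos(i\varphi)\,e_0+\sin(i\varphi)\,e_1\big),$$

so that $p_{i+1}\perp p_i-p_{i+1}$. Present $p_0$ once and then each of $p_1,p_2,\dots$ exactly $m$ times. Whenever a new point arrives, $D_t=\{0\}$. Hence (5) holds throughout.

Compare $p_0$ with $p_I$ in (7). Taking $I=\lceil(T-1)/m\rceil$ and $\varphi\to0$ shows that $\epsilon=0$ requires $C\ge(T-1)/m$. Taking $\varphi=\pi/I$ and $I\to\infty$ shows that $T=\infty$ requires $\epsilon\ge4\eta$, whatever $m$ and $C$ are.

## IV. The Memory Cost of Damping

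This section gives matching upper and lower bounds for convergence, for a finite number of iterations, and for a positive tolerance.

### A. Convergence

**Theorem 1 (Memory for Convergence).** Under Assumptions 1–3, the following hold.

(a) For every damping rule with finite memory, there is an MAMP whose raw messages are unaffected by damping and have strictly decreasing MSE, and on which either the damped messages do not converge or $\lim v_t>\lim\tilde v_t$. For a lossless rule, the first alternative holds.

(b) Let $1\le m_1\le m_2\le\cdots$ tend to infinity. There is a lossless selection rule with $|\mathcal M_t|\le m_t$ whose messages converge on every MAMP.

*Proof.* Part (a) is proved in Appendix C. For (b), choose $t_1<t_2<\cdots$ with $m_{t_i}\ge i+1$. Apply Lemma 1 with $S_t=\{t\}\cup\{t_i:t_i\le t\}$. By (4), all $s,t\ge t_i$ satisfy

$$\sqrt{d_{s,t}}\le\sqrt{d_{t_i,s}}+\sqrt{d_{t_i,t}}\le2\sqrt{v_{t_i}-v_*},\qquad v_*=\lim_t v_t.$$

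The right side tends to zero as $i\to\infty$. ∎

### B. A Finite Number of Iterations

For $m\ge1$ and $T\ge2$, define

$$B(m,T)=\min\Big\{p\in\mathbb N:\binom{m+p}{m}\ge T\Big\}.$$

**Theorem 2 (Binomial Law).** Under Assumptions 1–3, the following hold over $T$ iterations.

(a) Some lossless selection rule with memory $m$ is $(B(m,T),0)$-banded.

(b) If a lossless selection rule with memory $m$ is $(C,0)$-banded, then $C\ge B(m,T)$.

(c) If any lossless rule with memory $m$ is $(C,0)$-banded, then

$$C\ge\Big(1-\frac{m-1}{n}\Big)B(n,T)\qquad\text{for every integer } n\ge m.\tag{9}$$

If in addition $T\ge m+2$, then

$$C\ge1+\sqrt{1-\frac{m-1}{T-2}}.\tag{10}$$

*Proof.* Parts (b) and (c) are proved in Appendix B.

For (a), call $(s,t)$ a *link* if $s\in S_{t-1}$. We construct an $(m,p)$-schedule on $\binom{m+p}{m}$ consecutive times. It has $|S_t|\le m$, and any two of its times are joined by an increasing chain of at most $p$ links.

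If $p=0$ or $m=1$, take $S_t=\{t\}$. Otherwise, first run the $(m,p-1)$-schedule, and let $t_*$ be its last time. Then run the $(m-1,p)$-schedule with $t_*$ added to every set. The two lengths add up correctly by Pascal's identity. Two times in the same part are joined by induction. A time in the first part reaches $t_*$ in at most $p-1$ links, and $t_*$ is linked to every time in the second part.

Apply Lemma 1 to this schedule with $p=B(m,T)$. Along a chain $s=t_0<\dots<t_k=t$ with $k\le p$, identity (4) and the Cauchy–Schwarz inequality give

$$\sqrt{d_{s,t}}\le\sum_{i=1}^k\sqrt{v_{t_{i-1}}-v_{t_i}}\le\sqrt{p\,(v_s-v_t)}.\qquad∎$$

**Corollary 1.** Under Assumptions 1–3, the following hold for lossless rules over $T\ge2$ iterations.

(a) The least memory that makes the covariance matrix of every MAMP L-banded is $T-1$.

(b) For fixed real $C\ge1$, the least memory of a $(C,0)$-banded rule is $\Theta(T^{1/\lfloor C\rfloor})$.

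(c) For fixed memory $m$ and $\epsilon=0$, the best constant $C$ is $\Theta(T^{1/m})$.

*Proof.* (a) L-bandedness implies (2) with $C=1$ and $\epsilon=0$, which (10) excludes when $m\le T-2$. Conversely, use Lemma 1 with $S_t=\{1,\dots,t\}$ for $t<T$ and $S_t=\{t\}$ afterwards.

(b) Let $p=\lfloor C\rfloor$. Since $\binom{m+p}{m}\ge m^p/p!$, memory $\lceil(p!\,T)^{1/p}\rceil$ suffices. Conversely, put $n=\lceil m(p+1)/(p+1-C)\rceil$. Then $(p+1)(1-(m-1)/n)>C$, so (9) forces $B(n,T)\le p$. Hence $T\le\binom{n+p}{p}\le(n+1)^p$, and $n=O(m)$.

(c) By Theorem 2(a) and (9) with $n=m$, the best constant lies between $B(m,T)/m$ and $B(m,T)$. For fixed $m$, we have $B(m,T)\sim(m!\,T)^{1/m}$. ∎

Thus the memory is linear in $T$ for every $1\le C<2$ and falls to order $\sqrt T$ at $C=2$. With two stored vectors, the schedule above gives $C<\sqrt{2T}$, while the sliding window needs $C\ge(T-1)/2$.

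### C. An Unlimited Number of Iterations

The instances behind Theorem 2 use very small MSE decrements. A tolerance $\epsilon>0$ ignores such scales. Let $\epsilon^*(m,C)$ be the infimum of $\epsilon$ such that some lossless rule with memory $m$ is $(C,\epsilon)$-banded with $T=\infty$.

**Theorem 3 (Memory and Tolerance).** Under Assumptions 1–3, the following hold.

(a) For $C\ge16$, we have $\epsilon^*(m,C)\le16\,(16/C)^{2(m-1)}$.

(b) For integers $K,J\ge1$, some lossless selection rule with memory $(K+2)(J+1)+1$ is $(C,\epsilon)$-banded for $T=\infty$, with

$$C=\big(1+\sqrt{8/K}\big)^2,\qquad\epsilon=\big(\sqrt K+2\big)^2\,2^{-J}.$$

(c) For $C\ge1$, every integer $n\ge m$, and $q=1-(m-1)/n$,

$$\epsilon^*(m,C)\ge\frac{\eta q}{32}\Big(\frac{q^{3/2}}{640\,C}\Big)^{2(n-1)}.\tag{11}$$

*Proof.* Part (c) is proved in Appendix C. For (a) and (b) we use Lemma 1, and we may assume $v_1>0$.

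For $\Delta>0$, define the *$\Delta$-anchors* as follows. Time 1 is an anchor. The next anchor is the first time at which the MSE is at least $\Delta$ below its value at the previous anchor.

Fix $s\le t$ and put $\nu=v_s-v_t$. Let $s_0$ be the last anchor up to time $s$, and let $s_1<\dots<s_k$ be the anchors in $(s,t]$. Then $v_{s_0}-v_s<\Delta$ and $v_{s_k}-v_t<\Delta$.

(a) Let $\Delta_j=v_1(16/C)^{2j}$. Store the current message and the latest $\Delta_j$-anchor for each $j=1,\dots,m-1$. For each such $j$, identity (4) applies to the pairs $(s_0,s)$, $(s_{i-1},s_i)$ and $(s_k,t)$. The MSE decrements between consecutive anchors are each at least $\Delta_j$, and their sum is at most $\nu+\Delta_j$. Hence

$$\sqrt{d_{s,t}}\le2\sqrt{\Delta_j}+\frac{\nu+\Delta_j}{\sqrt{\Delta_j}}=3\sqrt{\Delta_j}+\frac{\nu}{\sqrt{\Delta_j}}.\tag{12}$$

If $d_{s,t}\le16\Delta_{m-1}$, then (2) holds with the stated $\epsilon$. Otherwise, since $d_{s,t}\le4\Delta_0$, some $j\in\{1,\dots,m-1\}$ satisfies $16\Delta_j<d_{s,t}\le16\Delta_{j-1}$. The first inequality and (12) give $\sqrt{d_{s,t}}\le4\nu/\sqrt{\Delta_j}$. The second gives $\sqrt{d_{s,t}}\le(C/4)\sqrt{\Delta_j}$. Multiplying them yields $d_{s,t}\le C\nu$.

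(b) Let $\Delta_j=2^{-j}v_1$. Store the current message and the latest $K+2$ of the $\Delta_j$-anchors for each $j=0,\dots,J$. Take the largest $j\le J$ with $\nu\le K\Delta_j$. At this scale $(k-1)\Delta_j\le\nu$, so $k\le K+1$ and $s_0$ is still stored at time $t$. Applying (4) to $(s_0,s)$ and $(s_0,t)$ gives

$$\sqrt{d_{s,t}}\le\sqrt{\Delta_j}+\sqrt{\nu+\Delta_j}\le\sqrt\nu+2\sqrt{\Delta_j}.$$

If $j<J$, then $\Delta_j<2\nu/K$, so $d_{s,t}\le C\nu$. If $j=J$, then $d_{s,t}\le\epsilon v_1$. ∎

**Corollary 2.** Under Assumptions 1–3, $\epsilon^*(m,C)=\Theta(C^{-2(m-1)})$ for fixed $m$ as $C\to\infty$. For fixed $C>1$ and $\epsilon\to0$, the least memory of a lossless $(C,\epsilon)$-banded rule with $T=\infty$ is $\Theta(\log(1/\epsilon))$.

*Proof.* For the first claim, use Theorem 3(a) and (11) with $n=m$. For the second, use Theorem 3(b) with a large fixed $K$, and (11) with $n=2m$, for which $q>1/2$. ∎

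## V. Conclusion

Among deterministic, causal and lossless damping rules, the full memory of SS-MAMP is necessary if every MAMP is to become exactly L-banded. Relaxing the distance identity (1) by a factor $C$ lowers the memory to $\Theta(T^{1/\lfloor C\rfloor})$. For $C>1$, a tolerance $\epsilon$ lowers it to $\Theta(\log(1/\epsilon))$. No bounded memory guarantees that the messages converge.

Our lower bounds do not cover randomized rules, rules that know the future processors, or MAMP restricted to time-invariant processors. We leave these cases open.

## Appendix A: Proof of Lemma 2

Let $\tau=\int\lambda^2\,d\mu-1+\sigma^2>0$.

### A. Damping of the MLE

For polynomials $P$ and $Q$, put $(P,Q)=\int(\lambda^2+\sigma^2\lambda)\,\overline PQ\,d\mu$. This is an inner product because $\mu$ has infinite support. The real polynomials $H$ with $\int\lambda H\,d\mu=0$ and $(1,H)=0$ form an infinite-dimensional space. Choose an orthonormal sequence $H_0,H_1,\dots$ in it.

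To $a=\sum_jc_je_j\in E$, assign the message

$$Q_a(\mathbf A^{\rm H}\mathbf A)\mathbf A^{\rm H}\mathbf y,\qquad Q_a=1+\sqrt\tau\sum_jc_jH_j.$$

Note that $\int\lambda Q_a\,d\mu=1$. By right-unitary invariance, $N^{-1}\mathbf x^{\rm H}P(\mathbf A^{\rm H}\mathbf A)\mathbf x\to\int P\,d\mu$ for each polynomial $P$. Treating the independent Gaussian noise in the same way, the limiting error covariance is

$$\int\Big[\overline{(\lambda Q_a-1)}(\lambda Q_{a'}-1)+\sigma^2\lambda\,\overline{Q_a}Q_{a'}\Big]d\mu=(Q_a,Q_{a'})-1=\tau+\tau\langle a,a'\rangle.$$

This proves (a) with $\beta=\kappa^2=\tau$.

For (b), let the $t$-th MLE output the message assigned to $a_t$, and let $\phi_t\equiv0$. Then $\mathbf x_t=\mathbf 0$ for all $t$. Condition (3) reduces to $\int(\lambda Q_a-1)\,d\mu=0$, which holds for all $a\in E$. It therefore holds for both raw and damped messages.

### B. Damping of the MNLE

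Let every MLE output $\mathbf r=\mathbf A^{\rm H}\mathbf y$. Put $R=X+G$, where $X\sim P_x$ and $G\sim\mathcal{CN}(0,\tau)$ are independent. We use the first step of state evolution [5], [6]: the empirical average of a product of two Lipschitz functions of $(x_i,r_i)$ converges almost surely to its expectation at $(X,R)$.

Let $\mathcal L$ be the space of Lipschitz functions $\psi:\mathbb C\to\mathbb C$ with $\mathrm E[\overline G\psi(R)]=0$. It is infinite-dimensional in $L^2$, because $R$ has a positive density.

We claim that some $\psi\in\mathcal L$ has $\mathrm E[\overline X\psi(R)]\ne0$. Suppose not. Then the functional $\mathrm E[\overline X\psi(R)]$ is a multiple of $\mathrm E[\overline G\psi(R)]$ on all Lipschitz functions. These functions are dense in $L^2$, so $\mathrm E[X|R]$ is a multiple of $\mathrm E[G|R]$. The two conditional means sum to $R$, so $\mathrm E[G|R]$ is a multiple of $R$, necessarily $\tau R/(1+\tau)$. The density $p$ of $R$ satisfies Tweedie's identity

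$$\nabla\log p(r)=-\tfrac2\tau\,\mathrm E[G|R=r].$$

Hence $R\sim\mathcal{CN}(0,1+\tau)$. Dividing characteristic functions gives $X\sim\mathcal{CN}(0,1)$, contrary to Assumption 3.

We can therefore choose $\psi_0\in\mathcal L$ of unit norm with $\kappa=\mathrm E[\overline X\psi_0(R)]>0$. Choose also an orthonormal sequence $\psi_1,\psi_2,\dots\in\mathcal L$ orthogonal to $\psi_0(R)$ and to $X$. To $a=\sum_jc_je_j$, assign the message

$$\kappa\psi_0(\mathbf r)-\kappa\sum_jc_j\psi_j(\mathbf r).$$

This is a separable Lipschitz function of $\mathbf r$, and it equals $\mathbf 0=\mathbf x_1$ when $a=e_0$. It satisfies (3) by the definition of $\mathcal L$. Letting $\phi_t$ output the message assigned to $a_{t+1}$ proves (b).

The variable $\kappa\psi_0(R)-X$ is orthogonal to every $\psi_j(R)$ and has squared norm $1-\kappa^2$. This proves (a) with $\beta=1-\kappa^2$. ∎

## Appendix B: Proof of Theorem 2(b) and (c)

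The construction keeps $n$ target directions at widely separated scales. The rule cannot remember all of them, and we always move along the one it remembers least.

Fix a lossless rule with memory $m$ and an integer $n\ge m$. Let $p=B(n,T)$ and $q=1-(m-1)/n$. Let $\xi>0$ be small. The constants in $O(\cdot)$ depend only on $n$ and $T$.

### A. Construction

We maintain a list of positive integer *labels* $i_1<\dots<i_n$ with *counts* $c_1\ge\dots\ge c_n$. Initially $a_1=e_0$, the labels are $1,\dots,n$, and all counts are zero. At time $t$, put $\Pi_t=I-P_{D_t+\mathbb Ca_t}$ and proceed as follows.

1. Choose a label $i$ in the list that maximizes $\|\Pi_te_i\|$. Let $c$ be its count.
2. Set $a_{t+1}=\operatorname{step}(a_t;D_t,e_i,\xi^i)$.
3. Keep the labels with count above $c$, and keep $i$ with count $c+1$. Delete all other labels.
4. Restore the length $n$ by appending labels with count zero, each larger than all labels introduced before it.

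Stop when a count reaches $p$.

The count vector stays nonincreasing, and each step increases it lexicographically. Before the stop, its entries lie in $\{0,\dots,p-1\}$. There are $\binom{n+p-1}{n}$ such vectors, and this number is at most $T-1$ by the definition of $p$. Hence the construction uses at most $T$ messages.

Every step has length at most $\xi$, so $a_t=e_0+O(\xi)$. By Lemma 3, $a_t\perp D_t$ and $\dim D_t\le m-1$. Therefore

$$\sum_{j=1}^n\|\Pi_te_{i_j}\|^2\ge n-(m-1)-O(\xi^2).$$

For small $\xi$, step 2 is thus well defined, and it satisfies (5) by Lemma 4. With $w_t=\Pi_te_i/\|\Pi_te_i\|$, it has the form

$$a_{t+1}-a_t=\xi^i\big(w_t+O(\xi)\big),\qquad\langle e_i,w_t\rangle\ge\sqrt q-O(\xi).\tag{13}$$

### B. Proof of (9) and (10)

Let $i$ be the label whose count reaches $p$. Let its first step start from $a_s$ and its last step end at $a_t$. Every other step between these times uses a label larger than $i$, because a step with a smaller label would have deleted $i$. Let $w$ be the sum of the $p$ unit directions of the steps with label $i$. Then

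$$a_t-a_s=\xi^i\big(w+O(\xi)\big),\qquad\|a_s\|^2-\|a_t\|^2=\xi^{2i}\big(p+O(\xi^2)\big).$$

By (7) with $\epsilon=0$,

$$C\ge\|w\|^2/p-O(\xi).\tag{14}$$

By (13), $\|w\|\ge p\sqrt q-O(\xi)$. Letting $\xi\to0$ proves (9).

For (10), take $n=T-2$, so that $p=2$. Before the first step with label $i$, all raw and stored messages lie in the span of $e_0$ and the targets of earlier steps. The direction of that step is therefore exactly $e_i$. By (13), $\|w\|^2\ge2+2\sqrt q-O(\xi)$, and (14) gives (10).

### C. Proof of Theorem 2(b)

Let the rule be a selection rule, and take $n=m$. We show by induction on $t$ that $w_t=e_i+O(\xi)$, where $i$ is the label chosen at time $t$.

Write $S_t=\{s_1<\dots<s_k\}$, where $s_k=t$ and $k\le m$. For $j\le l$ we have $s_j\in S_{s_l}$, so $a_{s_j}-a_{s_l}\perp a_{s_l}$ by Lemma 3. Hence the differences $a_{s_{j+1}}-a_{s_j}$ are mutually orthogonal. They span $D_t$.

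By the induction hypothesis, each difference equals $\xi^{i'}(c\,e_{i'}+O(\xi))$. Here $i'$ is the least label used between the two times, and $c\ge1$ is the number of its uses there. Thus $D_t$ has an orthonormal basis of at most $m-1$ vectors, each within $O(\xi)$ of some $e_{i'}$.

One of the $m$ labels in the list differs from all these $i'$. The maximizing label $i$ therefore has $\|\Pi_te_i\|^2\ge1-O(\xi^2)$. It follows that $\|w_t-e_i\|^2=2-2\|\Pi_te_i\|=O(\xi^2)$, which completes the induction.

Consequently $\|w\|=p+O(\xi)$ in (14). Letting $\xi\to0$ gives $C\ge p=B(m,T)$. ∎

## Appendix C: Proofs of Theorems 1(a) and 3(c)

Here many small steps may occur between two large ones, and their total effect cannot be neglected as in Appendix B. We control it by splitting $a_t$ into orthogonal components. Small steps act only on components of small norm, so they cannot undo a large step, however many of them there are.

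Let $k=m-1$ in the proof of Theorem 3(c), and let $k=m$ in the proof of Theorem 1(a). By Lemma 3, $\dim D_t\le k$ as long as (5) holds. Fix an integer $n>k$, and put $q=1-k/n$ and $\alpha=\sqrt q/4$. Fix also numbers $\theta_1,\theta_2,\dots\in(0,1/8]$.

### A. Construction

There are $n$ *levels*. Level $j$ has a vector $z_j$, a radius $\rho_j$, a counter $c_j$ and a target $u_j$. At all times $z_1=a_t$. Put

$$h_j=\theta_{c_j}\rho_j,\qquad b_j=z_j-z_{j+1},\qquad z_{n+1}=0.$$

To *open* level 1, set $z_1=e_0$ and $\rho_1=1$. To open level $j+1$, take a fresh basis vector $e$ and set

$$\rho_{j+1}=\alpha h_j/2,\qquad z_{j+1}=z_j-\operatorname{step}(z_j;\{0\},e,\rho_{j+1}).$$

By Lemma 4, $\|z_{j+1}\|=\rho_{j+1}$ and $z_{j+1}\perp b_j$. Both vectors lie in the span of $z_j$ and $e$. A level that is opened receives counter 1 and another fresh basis vector as its target.

At time 1, open levels $1,\dots,n$ in order. At time $t$, proceed as follows.

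1. Choose $j$ with $\|P_{D_t}u_j\|^2\le k/n$. Such a level exists because the targets are orthonormal.
2. Let $F=D_t+\operatorname{span}(b_1,\dots,b_{j-1})$ and $z'=\operatorname{step}(z_j;F,u_j,h_j)$. Add the increment $z'-z_j$ to each of $z_1,\dots,z_j$. The new $z_1$ is $a_{t+1}$.
3. Increase $c_j$ by one, and reopen levels $j+1,\dots,n$ in order.
4. For each level $l$ with $|\langle u_l,z_l\rangle|\ge\alpha\rho_l$, record a *hit* and replace $u_l$ by a fresh basis vector.

After an opening of level $j$, its *$i$-th cycle* is the period during which $c_j=i$. A completed cycle consists of some steps at levels with index larger than $j$, followed by one step at level $j$.

### B. Properties of the Construction

**Lemma 5.** As long as $\sum_{i\le c_j}\theta_i^2\le3/8$ for every $j$, the construction is well defined and satisfies (5). Moreover, the following hold for each level $j$.

(a) Its $i$-th cycle, complete or not, decreases $\|a_t\|^2$ by at most $2\theta_i^2\rho_j^2$.

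(b) If its $i$-th cycle is completed with one target $u_j$ throughout, that cycle increases $\operatorname{Re}\langle u_j,z_j\rangle$ by at least $\alpha\theta_i\rho_j$.

(c) Between the assignment of a target and the hit of that target, $a_t$ is displaced by at least $\alpha\rho_j$.

*Proof.* Together with (a), we prove by induction on $t$ that the following invariants hold before each step:

- (I1) The vectors $b_1,\dots,b_n$ and the space $D_t$ are mutually orthogonal.
- (I2) For each $j$, $u_j\perp b_1,\dots,b_{j-1}$ and $|\langle u_j,z_j\rangle|<\alpha\rho_j$.
- (I3) For each $j$, $\rho_j/2\le\|z_j\|\le\rho_j$.

They hold at time 1. Suppose that they hold at time $t$ and that level $j$ is chosen. Then $z_j\perp F$ and $h_j\le\|z_j\|/4$. The projector $\Pi$ of Lemma 4 satisfies

$$\|\Pi u_j\|^2=1-\|P_{D_t}u_j\|^2-\frac{|\langle u_j,z_j\rangle|^2}{\|z_j\|^2}\ge q-4\alpha^2=12\alpha^2.\tag{15}$$

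So the step is well defined.

*Invariant (I1).* By Lemma 4, the increment, $z'$ and $F$ are mutually orthogonal. For $l\le j$, the new vector $z_l=b_l+\dots+b_{j-1}+z'$ is therefore orthogonal to $D_t$ and to the increment. For $l=1$, this is (5). It also shows that each $\|z_l\|^2$ with $l\le j$ decreases by exactly $h_j^2$.

By Lemma 3, $D_{t+1}$ is orthogonal to $b_1,\dots,b_{j-1}$ and to $z'$. Reopening splits $z'$ into mutually orthogonal vectors in the span of $z'$ and fresh basis vectors. Hence (I1) is preserved.

*Invariant (I2).* Between two openings of level $j$, the vectors $z_1,\dots,z_j$ receive identical increments. So $b_1,\dots,b_{j-1}$ do not change. Each target is fresh when assigned, which gives the first part of (I2). Step 4 enforces the second part.

*Part (a) and invariant (I3).* Consider the steps at levels with index larger than $j$ within one cycle of level $j$. There are none if $j=n$. During these steps, level $j+1$ is not reopened, $z_j$ and $z_{j+1}$ receive identical increments, and $\|z_{j+1}\|$ decreases from $\rho_{j+1}$. In total, they displace $z_j$ by at most

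$$2\rho_{j+1}=\alpha h_j,\tag{16}$$

and they decrease $\|z_j\|^2$ by at most $\rho_{j+1}^2\le h_j^2$. The last step of the cycle decreases $\|z_j\|^2$ by a further $h_j^2$. The decrease of $\|a_t\|^2$ is the same, which proves (a).

Summing over cycles gives

$$\rho_j^2\ge\|z_j\|^2\ge\rho_j^2\Big(1-2\sum_{i\le c_j}\theta_i^2\Big)\ge\rho_j^2/4.$$

This is (I3). It also gives $\rho_{j+1}<\|z_j\|$, so each opening is well defined.

*Part (b).* By (8), (15), (I2) and (I3), the last step of the cycle increases $\operatorname{Re}\langle u_j,z_j\rangle$ by at least

$$h_j\sqrt{\tfrac{15}{16}}\sqrt{12}\,\alpha-\frac{h_j^2\,\alpha\rho_j}{\rho_j^2/4}\ge\Big(3-\frac12\Big)\alpha h_j\ge2\alpha h_j.$$

Subtracting (16) leaves at least $\alpha h_j=\alpha\theta_i\rho_j$.

*Part (c).* A target is orthogonal to $z_j$ when it is assigned. At its hit, $|\langle u_j,z_j\rangle|\ge\alpha\rho_j$. In between, level $j$ is not reopened, so $a_t$ and $z_j$ receive identical increments. ∎

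### C. Proof of Theorem 1(a)

Take $k=m$, $n=m+1$ and $\theta_i=1/(8i)$. Then $\sum_i\theta_i^2<3/8$, so the construction continues forever. The norm $\|a_t\|$ decreases strictly, and so does $\tilde v_t$.

Let $j$ be the least index of a level that is chosen infinitely often. This level is opened only finitely often. After its last opening, $\rho_j$ is constant and the level completes infinitely many cycles. Since $\sum_i\theta_i=\infty$, Lemma 5(b) shows that each of its targets is eventually hit. By Lemma 5(c), $a_t$ is displaced by at least $\alpha\rho_j$ over infinitely many successive time intervals. Hence $(a_t)$ is not a Cauchy sequence.

If the rule is lossless, then $\hat a_t=a_t$, so its messages do not converge. For a general rule, suppose that $(\hat a_t)$ is a Cauchy sequence. By (6), $\|\hat a_t-a_t\|^2$ has a limit. This limit is positive, since otherwise $(a_t)$ would be a Cauchy sequence too. Therefore

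$$\lim_t v_t-\lim_t\tilde v_t=\kappa^2\lim_t\|\hat a_t-a_t\|^2>0.\qquad∎$$

### D. Proof of Theorem 3(c)

Let a lossless rule with memory $m$ be $(C,\epsilon)$-banded. Take $k=m-1$, $K=\lceil4C/\alpha^2\rceil\ge64$, and $\theta_i=1/K$ for all $i$. Stop at the first hit.

By Lemma 5(b), a level is hit no later than the end of its $K$-th cycle after an opening. All counters thus stay at most $K+1$, so the condition of Lemma 5 holds. The counter vector increases lexicographically at every step. Hence a hit occurs after finitely many steps.

Suppose that it occurs at level $j$ and time $t$, and let $s$ be the time of the last opening of that level. Lemma 5(a) and (c) give

$$\|a_s\|^2-\|a_t\|^2\le\frac{2\rho_j^2}{K}\le\frac{\alpha^2\rho_j^2}{2C},\qquad\|a_s-a_t\|^2\ge\alpha^2\rho_j^2.$$

By (7), $\epsilon\ge\eta\alpha^2\rho_j^2/2=\eta q\rho_j^2/32$. Finally, $K\le5C/\alpha^2$, so

$$\rho_j=\Big(\frac{\alpha}{2K}\Big)^{j-1}\ge\Big(\frac{\alpha^3}{10C}\Big)^{n-1}=\Big(\frac{q^{3/2}}{640\,C}\Big)^{n-1}.$$

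This proves (11). ∎
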